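# Counterfactual Transportability: A Short Proof of Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Correa, Lee and Bareinboim (2022) introduced CTFTR, an algorithm that decides whether a conditional counterfactual distribution in one population is determined by observations and experiments from several populations. Their completeness proof starts from two earlier impossibility theorems and then transforms the resulting counterexamples to accommodate marginalization and conditioning. We replace all of these steps with one explicit construction. When the algorithm fails, we reweight the law of the structural functions by a factor $1+t\Theta$. An inclusion–exclusion identity hides the change from every dataset, and a two-coloring of the query shows that the answer changes. The proof imports no identification or non-identification theorem. Its models are strictly positive, and the causal diagram may vary between populations.

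## 1. Introduction

Data are often collected in populations other than the one of interest, and transportability theory asks which causal conclusions they still determine (Pearl & Bareinboim, 2011). A positive answer is certified by a formula. A negative answer is certified by two explanations of the same data that disagree on the question. Proving an algorithm complete means producing such a pair every time it fails.

Correa et al. (2022), henceforth CLB, state this guarantee for counterfactual queries as their Theorem 5.1. Their argument has four layers. It imports the non-identifiability of inconsistent counterfactual factors (Correa et al., 2021). It imports the completeness of transportability for interventional distributions (Correa & Bareinboim, 2020). It then carries a counterexample through one summation at a time, following Huang & Valtorta (2008). Finally, it modifies the models along a path to handle conditioning.

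The imported layers are substantial. Kivva et al. (2022; 2023) observed that earlier counterexamples, including those of Lee et al. (2019) and Correa et al. (2021), violate positivity. They gave positive constructions for interventional queries in one population, with a separate case analysis for conditional effects. Recent work treats counterfactual data (Raghavan & Bareinboim, 2026), equivalence classes of diagrams (Park & Lee, 2026), and operations that extend a given counterexample to larger graphs (Karvanen, 2026). Our approach is to write down the final counterexample directly. A small case shows how.

**Example 1.1 (Two separate experiments).** Consider the diagram $X_1\to Y\leftarrow X_2$ with $X_1\leftrightarrow Y\leftrightarrow X_2$ and values $\pm1$. There is one experiment on $X_1$ and another on $X_2$. We want the law of $S=Y_{+1,+1}$.

Let $A_i$ be the value of $X_i$ without intervention. Start with $A_1$, $A_2$ and the four potential responses of $Y$ independent and fair. Multiply their law by

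$$1+t\,S\,(1-A_1)(1-A_2).$$

This moves $P(S=+1)$ from $1/2$ to $(1+t)/2$. The experiment on $X_1$ reveals $S$ only when $A_2=+1$, and then the weight is $1$. When $S$ is not revealed, the extra term averages to zero. The other experiment is symmetric, so the data do not change.

Each of the four terms of $S(1-A_1)(1-A_2)$ involves variables connected by bidirected edges. We will see that, for small $t$, this makes the new law compatible with the diagram. ■

The general proof has three ingredients.

1. **Realizable weights.** Weights built from connected sets, as in the example, can be produced by causal models (Lemma 4.1).
2. **One weight for every failure.** A single formula hides the change from all datasets, whatever the reason for the failure (Lemma 4.2).
3. **One model for every query.** A single base model exposes the change, with no separate step for summing or conditioning (Lemmas 4.3 and 4.4).

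Several tools are borrowed. Response tables are those of Balke & Pearl (1994), and the c-factor identities are due to Tian & Pearl (2002). Cancelling parities along a hedge is the device of Shpitser & Pearl (2006). Lemma 4.1 is close to the perturbations along bidirected-connected sets used by Evans (2018). To our knowledge, the inclusion–exclusion weight and the two-color model are new.

Section 2 writes queries as systems of equations, and Section 3 states the task and the algorithm. Section 4 gives the construction, Section 5 the theorem, and Section 6 concludes. All proofs are in the appendices.

### 1.1. Preliminaries

A structural causal model (SCM) over a finite set $\mathbf V$ has mutually independent exogenous variables and an equation $W=f_W(Pa(W),\mathbf U_W)$ for each $W\in\mathbf V$. Its diagram $\mathcal G$ is acyclic. It has an edge $V\to W$ for each $V\in Pa(W)$, and an edge $V\leftrightarrow W$ when $\mathbf U_V$ and $\mathbf U_W$ meet. A function may ignore an argument.

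We write $\mathcal G[\mathbf S]$ for an induced subgraph, and call $\mathbf S$ *connected* if the bidirected edges of $\mathcal G[\mathbf S]$ connect it. The maximal connected subsets of $\mathbf S$ are the *c-components* of $\mathcal G[\mathbf S]$.

The variables in $\mathbf V$ take values in arbitrary finite sets containing the constants named in the query. These sets are not part of the input. The proofs of CLB, which enlarge them, use the same convention.

## 2. Response Tables and Counterfactuals

The *table* of $W$ is the random function $R_W(p)=f_W(p,\mathbf U_W)$, where $p$ ranges over values of $Pa(W)$. Disjoint sets of variables with no bidirected edge between them have independent tables. The *c-factor* of $\mathbf S\subseteq\mathbf V$ is

$$Q[\mathbf S](\mathbf v)=P\big(R_W(\mathbf v_{Pa(W)})=v_W\text{ for all }W\in\mathbf S\big).$$

**Lemma 2.1 (C-factor identities; Tian & Pearl, 2002).** *Let $Q[\mathbf S]>0$.*

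*(a) If $\mathbf A\subseteq\mathbf S$ is closed under taking parents in $\mathcal G[\mathbf S]$, then $Q[\mathbf A]=\sum_{\mathbf v_{\mathbf S\setminus\mathbf A}}Q[\mathbf S]$.*

*(b) If $\mathbf T$ is a c-component of $\mathcal G[\mathbf S]$, then $Q[\mathbf T]=\prod_{W\in\mathbf T}Q[\mathbf S_{\le W}]/Q[\mathbf S_{<W}]$. Here $\mathbf S_{\le W}$ and $\mathbf S_{<W}$ are initial segments in a topological order, so (a) computes their c-factors.* ■

A query is $P^*(\mathbf Y_*=\mathbf y_*\mid\mathbf X_*=\mathbf x_*)$, where $\mathbf Y_*$ and $\mathbf X_*$ are sets of counterfactuals $W_{\mathbf t}$ in a target model with diagram $\mathcal G^*$. Let $\|W_{\mathbf t}\|$ retain only the subscripts whose variables have a directed path to $W$ avoiding the rest of $\mathbf T$. This does not change the counterfactual.

We take the query variables to be minimized in this way, pairwise distinct, and not of the form $W_w$. A repeated or trivial variable, on either side of the bar, contributes only an indicator.

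**Definition 2.1 (Query system).** The set $N$ of *nodes* is the smallest set that contains $\mathbf Y_*\cup\mathbf X_*$ and, together with $W_{\mathbf t}$, contains $\|V_{\mathbf t}\|$ for each $V\in Pa(W)\setminus\mathbf T$. Members of $\mathbf Y_*$ are *outcome* nodes, members of $\mathbf X_*$ are *evidence* nodes, and the others are *inner* nodes.

A node $a=W_{\mathbf t}$ has variable $W_a=W$ and a *label* $\ell_a$, a symbol of its own that stands for a value of $W$. It has one *input* for each parent $V$:

- the constant $t_V$, if $V\in\mathbf T$;
- the label of $\|V_{\mathbf t}\|$, if that is an evidence node;
- the node $\|V_{\mathbf t}\|$, otherwise.

Inputs of the first two kinds are *fixed*. Constants also count as labels, and $p_a$ is the tuple of labels of the inputs of $a$. Given values for the evidence labels, define $\operatorname{val}(a)$ recursively by applying $R_{W_a}$ to the values of the inputs of $a$. ■

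**Lemma 2.2 (Properties of the system).**

*(S1) Distinct nodes have distinct pairs $(W_a,p_a)$.*

*(S2) Every inner node is an input of another node.*

*(S3) The event $\mathbf x_*$ holds iff $\operatorname{val}(a)=\ell_a$ at all evidence nodes. The event $(\mathbf y_*,\mathbf x_*)$ holds iff this is so at all evidence and outcome nodes.* ■

**Definition 2.2 (Blocks).** Two nodes are *linked* if their variables are equal or are joined by a bidirected edge of $\mathcal G^*$. A *block* is a connected component under links. There is an *arrow* $b\to a$ if the node $b$ is an input of $a$.

A block $B$ is *relevant* if it contains an outcome node, or is joined to one by links and arrows traversed in either direction. It is *consistent* if no variable receives two different labels among the $p_a$ and $\ell_a$ with $a\in B$. ■

These are the objects of CLB in different notation. The set $N$ is their $An(\mathbf Y_*\cup\mathbf X_*)$, and blocks are their single-component ctf-factors. By (S1), two nodes with the same variable already disagree on an input, so consistency matches their Definition 4.1.

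Their ancestral sets are obtained by following arrows backward from the query nodes, and are merged when they overlap or are linked. Hence their set $\mathbf D_*$ is the union of the relevant blocks. Overlap must be read here as sharing an underlying variable, since otherwise $Y_x$ and $Y_{x'}$ would be treated as independent.

**Example 2.1 (An irrelevant block).** Take $X\to Z\to Y$ with $X\leftrightarrow Z$, and the query $P^*(y_x\mid z_x,x')$. The block $\{Z_x,X\}$ is inconsistent because $X$ receives both $x$ and $x'$. However, $Y_x$ has the fixed input $z$, so only the block $\{Y_x\}$ is relevant. ■

## 3. Transporting Counterfactuals Across Domains

Each domain $k\in\{*,1,2,\dots\}$ has a diagram $\mathcal G^k$ and a set $\Delta^k\subseteq\mathbf V$ of possible discrepancies, with $\Delta^*=\emptyset$. Together these form the selection diagrams $\mathcal G^\Delta$.

A *family* consists of one SCM for each $\mathcal G^k$. For $W\notin\Delta^k$, the function $f_W$, its arguments and the law of $\mathbf U_W$ are those of the target. Accordingly, $\mathcal G^k$ and $\mathcal G^*$ agree on the parents of such variables and on the bidirected edges among them.

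The collection $\mathbb Z$ lists the available distributions $P^k(\mathbf V;\sigma_{\mathbf Z})$. Here $\sigma_{\mathbf Z}$ replaces the equations of $\mathbf Z$ by known policies that use observed variables and fresh randomness. Thus

$$P^k(\mathbf v;\sigma_{\mathbf Z})=Q^k[\mathbf V\setminus\mathbf Z](\mathbf v)\prod_{Z\in\mathbf Z}\sigma_Z(v_Z\mid\mathbf v).$$

As in CLB, the available distributions are strictly positive, so an atomic experiment is understood to be available at all of its levels. A *dataset* $(k,\mathbf Z)$ therefore carries exactly the information in the positive function $Q^k[\mathbf V\setminus\mathbf Z]$.

**Definition 3.1 (Transportability; CLB, Definition 3.3).** A query is *transportable* if any two families that agree on $\mathbb Z$ also agree on $P^*(\mathbf y_*\mid\mathbf x_*)$, at every assignment $(\mathbf y_*,\mathbf x_*)$ where it is defined. ■

Call a dataset $(k,\mathbf Z)$ *eligible* for $\mathbf C$ if $\mathbf C\cap(\Delta^k\cup\mathbf Z)=\emptyset$. With its subroutines written in line, the algorithm of CLB is as follows.

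**Algorithm 1** CTFTR

1. Build the query system and let $D$ be the union of its relevant blocks.
2. If some relevant block is inconsistent, return FAIL.
3. For each relevant block $B$, with variable set $\mathbf C$:
   - For each dataset $(k,\mathbf Z)$ eligible for $\mathbf C$, start from $\mathbf S=\mathbf V\setminus\mathbf Z$. Let $\mathbf T$ be the c-component of $\mathcal G^k[\mathbf S]$ containing $\mathbf C$, then let $\mathbf S$ consist of $\mathbf C$ and its ancestors in $\mathcal G^k[\mathbf T]$. Repeat until $\mathbf S=\mathbf C$ or $\mathbf S=\mathbf T$.
   - If no run ends with $\mathbf S=\mathbf C$, return FAIL.
   - Otherwise compute $Q^k[\mathbf C]$ along such a run by Lemma 2.1, and let $q_B$ be its value at the labels of $B$.
4. Return $\sum_{\text{inner}}\prod_Bq_B\big/\sum_{\text{inner, outcome}}\prod_Bq_B$, summing over the labels of the indicated nodes of $D$.

An unsuccessful run ends with a connected set $\mathbf T$ such that $\mathbf C\subsetneq\mathbf T\subseteq\mathbf V\setminus\mathbf Z$ and every member of $\mathbf T\setminus\mathbf C$ has a child in $\mathcal G^k[\mathbf T]$. We call $\mathbf T$ the *hedge* of that dataset.

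## 4. Counterfactual Non-Transportability

Throughout this section, the algorithm fails at a relevant block $B$ with variable set $\mathbf C$.

We build all domains at once. Introduce a *mechanism* $W^*$ for each variable and a further mechanism $W^k$ for each $W\in\Delta^k$. For $W\notin\Delta^k$ put $W^k=W^*$, and identify $W^*$ with $W$. The table of $W^k$ is indexed by values of the parents of $W$ in $\mathcal G^k$. If $M$ is a mechanism, $v_M$ and $p_M$ denote the coordinates of $\mathbf v$ and $p$ at the variable of $M$.

Join $V^k\leftrightarrow W^k$ whenever $V\leftrightarrow W$ in $\mathcal G^k$. The diagrams agree on shared mechanisms, so the bidirected edges among the mechanisms of domain $k$ are exactly those of $\mathcal G^k$. To specify a family, it thus suffices to generate all tables from independent random variables, each used by one mechanism or by the two ends of an edge.

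### 4.1. Reweighting a Model

A value of $W$ will be a pair of a *body* and a *sign* $\pm1$. The possible bodies are the labels $\ell$ of $W$, a primed copy $\ell'$ of each, and an extra symbol $\bot$. A body used as a value carries the sign $+1$. The labels thereby become values, and $(\mathbf y_*,\mathbf x_*)$ now denotes the assignment they define.

Write $\beta(M,p)$ and $s(M,p)$ for the body and sign of the table entry $R_M(p)$. A *base family* is one, specified as above, in which the signs of all entries are fair, mutually independent, and independent of all bodies. A function of a table is *centered* if, for every choice of bodies, its average over the signs is zero.

**Lemma 4.1 (Reweighting).** *Let $\mathbf T_1,\dots,\mathbf T_r$ be connected sets of mechanisms with a common member. Let $\Theta=\sum_i\prod_{M\in\mathbf T_i}g_{i,M}$, where $g_{i,M}$ is a centered function of the table of $M$. If $P$ is the law of the tables in a base family, then for all small $t>0$ we have $1+t\Theta>0$, and $P_t=(1+t\Theta)P$ is the law of the tables in a family.* ■

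### 4.2. A Weight Hidden from the Data

The failing block supplies the function

$$\Phi=\prod_{a\in B}s(W_a,p_a)\,\mathbb 1[\beta(W_a,p_a)=\ell_a].$$

By (S1), the entries in this product are distinct. So $\Phi$ is a product of centered functions, one for each member of $\mathbf C$.

If $B$ is inconsistent, let $\mathcal J=\emptyset$. Otherwise let $\mathcal J$ be the set of datasets eligible for $\mathbf C$. Each $j\in\mathcal J$ has a hedge $\mathbf T_j$, which we regard as a set of mechanisms of its domain. For $J\subseteq\mathcal J$, the set

$$\mathbf T_J=\mathbf C\cup\bigcup_{j\in J}\mathbf T_j$$

is connected. For each $M\in\mathbf T_J\setminus\mathbf C$, choose a child $\operatorname{ch}_J(M)$ in one of these hedges containing $M$. For such $M$ define

$$g_{J,M}=\sum_p s(M,p)\prod_{L:\ \operatorname{ch}_J(L)=M}\operatorname{sgn}(p_L),$$

and set

$$\Theta=\Phi\sum_{J\subseteq\mathcal J}(-1)^{|J|}\prod_{M\in\mathbf T_J\setminus\mathbf C}g_{J,M}.\tag{1}$$

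Each $g_{J,M}$ is centered, so Lemma 4.1 applies to $\Theta$.

**Lemma 4.2 (Agreement on the data).** *For every base family $P$, the families $P$ and $P_t$ agree on every dataset.* ■

**Example 4.1 (The two kinds of failure).** For an inconsistent block, $\Theta=\Phi$. In Example 1.1 the block is consistent and the hedges are $\{X_1,Y\}$ and $\{X_2,Y\}$. The sum in (1) is then $(1-s(X_1))(1-s(X_2))$. ■

### 4.3. Conditional Queries

**Lemma 4.3 (The query sees only $\Phi$).** *In every base family, $E[\Theta\,\mathbb 1_F]=E[\Phi\,\mathbb 1_F]$ for each event $F$ determined by the target tables $R_{W_a}$, $a\in N$.* ■

It remains to make $\Phi$ correlated with the outcome given the evidence. We give each node one of two colors and arrange that the event $(\mathbf y_*,\mathbf x_*)$ forces neighboring colors to agree. The outcome then fixes the color of $B$, however far away $B$ lies, while the evidence alone allows both colors.

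**Lemma 4.4 (Two-color model).** *There is a base family in which every configuration of tables has positive probability, $P(\mathbf y_*,\mathbf x_*)>0$, and $E[\Phi\mid\mathbf y_*,\mathbf x_*]>E[\Phi\mid\mathbf x_*]$.* ■

**Theorem 4.1 (Witnesses of failure).** *If CTFTR fails, there are two families with strictly positive table laws that agree on $\mathbb Z$ and disagree on $P^*(\mathbf y_*\mid\mathbf x_*)$.* ■

## 5. Soundness and Completeness of the Algorithm

**Theorem 5.1 (CTFTR completeness; CLB, Theorem 5.1).** *CTFTR returns an expression exactly when $P^*(\mathbf y_*\mid\mathbf x_*)$ is transportable from $\mathbb Z$ and $\mathcal G^\Delta$, and the expression equals the query. With $n$ variables and $z$ datasets, the running time is $O(n^4z)$.* ■

As in CLB, the time bound suppresses the length of the query. For a query with $m$ counterfactuals, we prove the explicit bound $O(mn^2+n^4z)$.

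### 5.1. Prescribed Values and Nested Queries

Definition 3.1 ranges over all assignments. One may instead prescribe values, which can coincide with each other or with subscripts. This can break (S1), and then the algorithm needs an extra step.

**Example 5.1 (Coinciding values).** In the diagram of Example 2.1, suppose the only dataset is a target experiment on $Z$. Then $P^*(Y_x=y\mid X=x,Z=z)=P^*(Y_z=y)$ is determined. Yet the block $\{X,Z,Z_x\}$ is relevant and has no eligible dataset. ■

The remedy is the familiar merging of equal counterfactuals (Shpitser & Pearl, 2007; see also Park & Lee, 2026). Use the prescribed values as labels and as fixed inputs. While two nodes share a pair $(W_a,p_a)$, keep one and substitute it, or its label if prescribed, for the other. Prefer to keep a prescribed node, and next an outcome node. Two different prescribed labels make the event impossible, and a deleted outcome leaves an indicator.

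**Corollary 5.1 (Prescribed values).** *Suppose merging does not find the event impossible. On the merged system, Algorithm 1 is sound and complete for the distribution $P^*(\,\cdot\mid\mathbf x_*)$ at a prescribed $\mathbf x_*$. Returning only its numerator, it is also sound and complete for the number $P^*(\mathbf y_*)$ at a prescribed $\mathbf y_*$.* ■

Nested counterfactuals need no new argument either. A nested subscript supplies a node as an input in place of a constant. Once nodes with the same variable and inputs are identified, (S1)–(S3) hold as before.

## 6. Conclusions

We proved the completeness of CTFTR by writing down one pair of positive families for every failure. Inconsistent factors, hedges and domain discrepancies are handled by the same weight (Lemma 4.2). Marginalization and conditioning are handled by the same base model (Lemma 4.4). Since interventional queries in one population are a special case, the argument also proves completeness under positivity for general and conditional identification from experiments.

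## A. The Counterexample

### A.1. Reweighting

*Proof of Lemma 4.1.* Generate the bodies as in the base family. For each $i$, place a fresh fair $\pm1$ coin on every bidirected edge inside $\mathbf T_i$. Let $u_{i,M}$ be the product of the coins of index $i$ at $M$, an empty product being $1$.

Given the bodies and coins, let each mechanism $M$ use private randomness to draw its signs with density

$$1+\sum_{i:\ M\in\mathbf T_i}t^{1/|\mathbf T_i|}\,u_{i,M}\,g_{i,M}\tag{2}$$

relative to fair signs. This has mean one because each $g_{i,M}$ is centered, and it is positive for small $t$. Each mechanism uses only its own bodies and the coins on its edges, so we obtain a family.

The density of this family relative to $P$ is the product of (2) over all $M$, averaged over the coins. In particular, it is positive. In each term of the expanded product, every mechanism selects either $1$ or one index $i$.

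If the mechanisms selecting $i$ form a nonempty proper subset of $\mathbf T_i$, then some edge of $\mathbf T_i$ leaves that subset. Its coin occurs exactly once, so the term averages to zero. In a surviving term, each index is therefore selected by all of its set or by none.

The common member selects at most one index, so at most one index is selected at all. Each of its coins occurs twice and cancels. The surviving terms sum to $1+t\Theta$. □

### A.2. Agreement on the Data

*Proof of Lemma 4.2.* Fix a dataset $(k,\mathbf Z)$ and an assignment $\mathbf v$, and let $\mathbf A=\{W^k:W\notin\mathbf Z\}$. Call the entries $R_M(\mathbf v_{Pa(M)})$ with $M\in\mathbf A$ the *read* entries. Then $Q^k[\mathbf V\setminus\mathbf Z](\mathbf v)$ is the probability of the event $F$ that each read entry equals $v_M$.

It suffices to show that, on $F$, the average of $\Theta$ over all unread signs is zero. The factors of each term of (1) concern different mechanisms, so they can be averaged separately.

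The average of $\Phi$ is zero unless, for every $a\in B$, the entry $R_{W_a}(p_a)$ is read and has body $\ell_a$. Assume this. Then $\mathbf v$ agrees with every $p_a$, and $v_{W_a}$ has body $\ell_a$. Hence $B$ is consistent. Also $\mathbf C\subseteq\mathbf A$, so the dataset is eligible. It is therefore some $j_0\in\mathcal J$, and $\mathbf T_{j_0}\subseteq\mathbf A$.

The average of $g_{J,M}$ is zero if $M\notin\mathbf A$. If $M\in\mathbf A$, only the read entry survives, and the average is

$$\operatorname{sgn}(v_M)\prod_{L:\ \operatorname{ch}_J(L)=M}\operatorname{sgn}(v_L).$$

Suppose $\mathbf T_J\subseteq\mathbf A$, and multiply these averages over $M\in\mathbf T_J\setminus\mathbf C$. The sign of $v_L$ occurs twice if $\operatorname{ch}_J(L)\notin\mathbf C$. Otherwise it occurs once, but then $v_L$ is a coordinate of some $p_a$ and has sign $+1$. So the product is $1$.

The sum in (1) therefore averages to

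$$\sum_{J\subseteq\mathcal J}(-1)^{|J|}\,\mathbb 1[\mathbf T_J\subseteq\mathbf A]=\prod_{j\in\mathcal J}\big(1-\mathbb 1[\mathbf T_j\subseteq\mathbf A]\big),$$

and the factor at $j_0$ is zero. □

### A.3. Disagreement on the Query

*Proof of Lemma 4.3.* The term $J=\emptyset$ of (1) is $\Phi$. If $J\ne\emptyset$, the connected set $\mathbf T_J$ contains a mechanism $M\notin\mathbf C$ joined to $\mathbf C$ by a bidirected edge. This $M$ is not the target mechanism of any node, since that node would belong to $B$. So $F$ does not depend on the signs of $M$, and averaging over them annihilates the term. □

*Proof of Lemma 4.4.* Put $\ell_a^0=\ell_a$. Put $\ell_a^1=\ell_a$ for evidence nodes and $\ell_a^1=\ell_a'$ for all other nodes. Obtain $p_a^i$ by giving each input node $b$ the value $\ell_b^i$ and keeping the fixed inputs. Erasing primes turns $p_a^i$ into $p_a$.

Give each node $a$ a color $c_a\in\{0,1\}$ and each link a coin in $\{0,1\}$, all fair and independent. Call $a$ *open* if the coins on all its links equal $c_a$. Set

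$$\beta(W_a,p_a^{c_a})=\ell_a^{c_a}\quad\text{for each open node }a,$$

and let all other bodies be $\bot$. By (S1), different nodes write to different entries. Each coin is private to a mechanism or lies on a bidirected edge. With fair signs, this is a base family.

*Claim.* If the body of $\operatorname{val}(a)$ is not $\bot$, then $a$ is open, its inputs have the values $p_a^{c_a}$, and that body is $\ell_a^{c_a}$.

We argue in topological order. The inputs of $a$ must have the values $p_b^{c_b}$ for some open node $b$ with $W_b=W_a$. None of them has body $\bot$, so by induction erasing their primes gives $p_a$. Thus $p_b=p_a$, and $b=a$ by (S1). This proves the claim.

Now suppose $(\mathbf y_*,\mathbf x_*)$ holds. By (S3) and the claim, $\operatorname{val}(a)=\ell_a^{c_a}$ at every outcome and evidence node, and every outcome node has color $0$. If $\operatorname{val}(a)=\ell_a^{c_a}$ and $b\to a$, the claim at $a$ gives $\operatorname{val}(b)=\ell_b^{c_a}$. Since $b$ is not an evidence node, the claim at $b$ then gives $c_b=c_a$.

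By (S2), this reasoning reaches every node. So every node $a$ is open and has value $\ell_a^{c_a}$, and colors agree across all arrows and links. Since $B$ is relevant, its nodes have color $0$. Hence $R_{W_a}(p_a)=\ell_a$, with sign $+1$, for every $a\in B$. That is, $\Phi=1$.

The event $(\mathbf y_*,\mathbf x_*)$ has positive probability, because it occurs when all colors and coins are $0$ and all signs are $+1$. Therefore $E[\Phi\mid\mathbf y_*,\mathbf x_*]=1$.

Next let all colors and coins be $1$, and all signs $+1$. Then $\operatorname{val}(a)=\ell_a^1$ everywhere, so $\mathbf x_*$ holds. Being relevant, $B$ contains a node $a$ that is an outcome or an end of an arrow. For this node, $p_a^1\ne p_a$ or $\ell_a^1\ne\ell_a$. So $\beta(W_a,p_a)$ is $\bot$ or $\ell_a'$, and $\Phi=0$. Since $\Phi\le1$ always, $E[\Phi\mid\mathbf x_*]<1$.

Finally, replace each body, independently and with probability $\varepsilon$, by a uniformly random body. For $\varepsilon>0$ this is a base family with full support. Both conditional expectations are continuous at $\varepsilon=0$, so the strict inequality persists for small $\varepsilon$. □

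*Proof of Theorem 4.1.* Take $P$ from Lemma 4.4, and obtain $P_t$ from Lemma 4.1 with the weight (1). Both are strictly positive, and they agree on the data by Lemma 4.2. By (S3) and Lemma 4.3,

$$P_t(\mathbf y_*\mid\mathbf x_*)=P(\mathbf y_*\mid\mathbf x_*)\,\frac{1+t\,E[\Phi\mid\mathbf y_*,\mathbf x_*]}{1+t\,E[\Phi\mid\mathbf x_*]}>P(\mathbf y_*\mid\mathbf x_*).\qquad\square$$

## B. Algorithm

### B.1. Basic Identities

*Proof of Lemma 2.1.* (a) Fix the tables. By acyclicity, the equations of $\mathbf S\setminus\mathbf A$ have exactly one solution $\mathbf v_{\mathbf S\setminus\mathbf A}$, and the equations of $\mathbf A$ do not involve these coordinates. Sum over them and take expectations.

(b) The tables of $\mathbf T$ are independent of those of $\mathbf S\setminus\mathbf T$. So for $W\in\mathbf T$ the stated ratio equals $Q[\mathbf T_{\le W}]/Q[\mathbf T_{<W}]$, and the product telescopes. Every denominator is at least $Q[\mathbf S]>0$. □

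*Proof of Lemma 2.2.* The minimized subscript of $a$ is the union of its constant inputs and the subscripts of the nodes whose labels occur in $p_a$. So $(W_a,p_a)$ determines $a$, which is (S1). Property (S2) holds by construction.

For (S3), proceed in topological order. As long as all earlier evidence nodes equal their labels, the inputs of $a$ have their true counterfactual values, so $\operatorname{val}(a)$ equals the counterfactual $a$. This gives both directions of each equivalence. □

### B.2. Soundness and Completeness

*Proof of Theorem 5.1.* (Necessity) If the algorithm fails, Theorem 4.1 shows that the query is not transportable.

(Soundness) The node values are the unique solution of their recursive equations, and different blocks use independent tables. So (S3) gives

$$P^*(\mathbf y_*,\mathbf x_*)=\sum_{\text{inner labels}}\ \prod_{\text{blocks }B}P^*\big(R_{W_a}(p_a)=\ell_a\text{ for all }a\in B\big).\tag{3}$$

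The label of an inner or outcome node occurs only in its own equation and in those of the nodes it points to. The irrelevant blocks therefore contribute a separate factor that does not depend on $\mathbf y_*$. This factor is nonzero when $P^*(\mathbf x_*)>0$, and it cancels when (3) is divided by its sum over $\mathbf y_*$.

In a consistent block with variable set $\mathbf C$, each variable has a single label. Its factor in (3) is thus $Q^*[\mathbf C]$ evaluated at those labels. For an eligible dataset, the tables of $\mathbf C$ have the same law in domain $k$ as in the target, so $Q^*[\mathbf C]=Q^k[\mathbf C]$. A successful run computes this from $Q^k[\mathbf V\setminus\mathbf Z]$ by alternating parts (b) and (a) of Lemma 2.1. Hence line 4 equals the query in every family.

(Efficiency) Process the variables in topological order. For each variable, form its input tuple under each of the $m$ query subscripts, and identify equal tuples by radix sorting. Keep the nodes reachable backward from the query. This takes $O(mn^2)$ time. So do finding the relevant blocks and checking consistency, if all nodes of one variable are treated as a single vertex.

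There are at most $n$ blocks and at most $z$ runs per block. A run has at most $n$ rounds, because $\mathbf S$ shrinks in every round but the last. With shared subexpressions, a round costs $O(n^2)$. The total is $O(mn^2+n^4z)$. □

*Proof of Corollary 5.1.* Making prescribed labels into fixed inputs preserves (S3), by the induction in Lemma 2.2. The remaining input nodes have symbols of their own, so nodes with the same pair $(W_a,p_a)$ have the same inputs and the same value.

Merging two such nodes therefore preserves (S3), up to the recorded indicators. It preserves (S2), because the surviving node has the inputs of the deleted one. When no merge remains, (S1) holds.

Appendix A and Equation (3) use only these three properties and the fact that inner labels are separate summation indices. The denominator in line 4 also requires the outcome labels to be separate indices, which is true when only $\mathbf x_*$ is prescribed. When there is no evidence, (S2) makes every block relevant, and the numerator is (3). □
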